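# KL Fragility from Finitely Many Moments: Minimax Error and Sharp Limits of the Lagrange–Bürmann Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Satisficing Ensemble (RSE) of Cetinkaya, Agirman and Tekin evaluates KL fragility by truncating a Lagrange–Bürmann series, and certifies a geometric error inside a sufficient convergence radius. We determine how far the radius and the error can be improved, in the worst case over tasks with any finite number of classes.

The true radius is at most $3+2\sqrt2$ times the best certified radius, and this constant is sharp. Suppose next that the aspiration level exceeds the reference risk by at most $\eta$ times the true radius. Among all rules that see only the $N+1$ risk moments used by the order-$N$ truncation, $N\ge2$, the minimax relative error for reciprocal fragility is $\eta^N/(1+N(1-\eta))$ up to absolute constants when $\eta\le1$. When $\eta>1$, no such rule approximates fragility within any bounded factor. For $\eta<1$, truncation itself has worst-case error exactly $(N+1+N\eta)\eta^N$. At fixed $\eta<1$ it therefore loses a factor of order $N^2$, which an explicit resummation recovers.

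The proofs rest on a structural fact: the series is always a typically real function on its disk of convergence. The extremal case, the Koebe function, corresponds to inverse Gaussian risks.

## 1 Introduction

Robust satisficing scores a decision by its fragility, the rate at which its risk can exceed a target as the data distribution moves [1]. Under a KL discrepancy, fragility is the root of a transcendental equation. Cetinkaya, Agirman and Tekin [2] avoid solving this equation inside their ensemble algorithm. They expand the reciprocal fragility in powers of the slack between the target and the reference risk, and keep $N$ terms. These terms depend on only $N+1$ moments of the class-wise risks.

Their guarantee is a sufficient condition, and it leaves two questions open. The series might converge on a far larger disk than the certified one. The same coefficients might also be used far more effectively, for example through Padé approximation or a conformal change of variable, which often reach beyond the disk of convergence.

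We answer both questions. Our contributions are:

- **Structure and a sharp radius bound.** On its whole disk of convergence, the series is a mixture of explicit rational functions (Theorem 3.1). It follows that the optimized radius certificate of [2] can be improved by a factor of at most $3+2\sqrt2\approx5.83$, and no smaller constant works (Theorem 3.2).
- **Minimax error of moment-based rules.** We find the best relative error obtainable from $N+1$ moments, uniformly in the number of classes and up to absolute constants (Theorem 3.3). In this worst-case sense, no resummation reaches past the radius of convergence. For fixed $\eta<1$, the lower bound already holds with $O(N)$ classes and under the hypothesis of [2] (Proposition 4.2).
- **The exact cost of truncation, and a better rule.** For fixed $\eta<1$, truncating the series has worst-case error of order $N\eta^N$. Truncating the logarithm of its derivative attains the optimal order $\eta^N/N$ (Proposition 3.4).

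### 1.1 Related Works

**Table 1.** Guarantees for reciprocal fragility from $N+1$ moments. Here $z$ is the slack, $U$ a certified radius, $U^\star$ the supremum of certified radii, and $R$ the true radius. Our errors are relative, and worst-case over the number of classes.

| | RSE analysis [2] | This paper |
|---|---|---|
| Radius | $R\ge U^\star$ | $R\le(3+2\sqrt2)U^\star$, sharp |
| Truncation, fixed $\eta<1$ | $O(\eta^N)$ for $z\le\eta U$ | exactly $(N+1+N\eta)\eta^N$ for $z\le\eta R$ |
| Best rule, $z\le\eta R$, $\eta\le1$ | not treated | $\Theta\big(\eta^N/(1+N(1-\eta))\big)$ |
| Best rule, $z\le\eta R$, $\eta>1$ | not treated | no better than the trivial rule |

KL fragility is usually computed by bisection [3]. It coincides with the Aumann–Serrano riskiness [4] of target minus risk, and its reciprocal is a Lundberg exponent. Small-drift expansions of that exponent and of related quantities are classical in queueing [5, 6]. Lagrange inversion also gives lower bounds on the radius of the related Cramér–Petrov series [7]. Brockett and Cox [8] derive tight bounds for ruin calculations from three moments. The closest result is Corollary 3.4 of [2], recalled in Section 2. We know of no earlier bound on the looseness of its radius, or of a matching lower bound on its error.

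Costin and Dunne [9] study optimal reconstruction from finitely many Taylor coefficients over weighted spaces of analytic functions. One step of our upper bound is a Cauchy estimate of their kind. Their lower bounds use arbitrary analytic perturbations, whereas ours must come from probability laws.

We use several classical tools. The integral representation of typically real functions is due to Rogosinski and Robertson [10, 11], their injectivity on a lens to Goluzin [12], and their covering property to Brannan and Kirwan [13]. Our hard instances use Lindelöf summation [14], moment matching by Gauss quadrature, and the link between Pick functions and completely monotone jump densities [15, 16]. A closed form for the riskiness of normal inverse Gaussian laws appears in [17]. The new ingredient is that the series of *every* finite risk law is typically real and uniformly locally injective on its full disk of convergence.

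## 2 Problem Formulation

Fix ensemble weights. An *instance* consists of a full-support reference distribution $\mathbf q_{\rm ref}\in\Delta_K$ and a nonconstant vector of class-wise Brier risks $\mathbf r\in[0,2]^K$. Put $\tau_0=\mathbf q_{\rm ref}^\top\mathbf r$, and let $X$ equal $r_j-\tau_0$ with probability $(q_{\rm ref})_j$. Write $m_n=\mathbb EX^n$ and
$$G(S)=\mathbb Ee^{SX},\qquad f(S)=\frac{\log G(S)}{S},\qquad f(0)=0 .$$
For an aspiration level $\tau$, the *slack* $z=\tau-\tau_0$ is *admissible* if $0<z<\max X$. The fragility $\kappa_\tau$ is the least $\kappa$ such that $\mathbf q^\top\mathbf r\le\tau+\kappa D_{\rm KL}(\mathbf q\Vert\mathbf q_{\rm ref})$ for all $\mathbf q\in\Delta_K$. For admissible $z$, its reciprocal $S_\tau=1/\kappa_\tau$ is the unique real solution of $f(S)=z$ [2, Lemma 3.2].

The Lagrange–Bürmann series is the local inverse of $f$:
$$S(z)=\sum_{n\ge1}c_nz^n,\qquad c_1=\frac2{m_2},\qquad \frac{c_2}{c_1}=-\frac{2m_3}{3m_2^2}.\tag{1}$$
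The coefficient $c_n$ depends only on $m_2,\dots,m_{n+1}$. Let $R$ be the radius of convergence.

A *certificate* is a pair $(\varrho,B_H)$ such that $H(S)=S/f(S)$ is analytic near the closed disk $|S|\le\varrho$ and bounded by $B_H$ on it. With $U=\varrho/B_H$, Corollary 3.4 of [2] gives $U\le R$ and
$$\Big|S_\tau-\sum_{n\le N}c_nz^n\Big|\le\frac{\varrho\,(z/U)^{N+1}}{1-z/U}\qquad(0<z<U).\tag{2}$$
Let $U^\star$ be the supremum of $U$ over all certificates.

**Definition 2.1 (Minimax error).** An *order-$N$ rule* is any real function $\widehat S(z,m_2,\dots,m_{N+1})$. For $\eta>0$, set
$$\mathcal E_N(\eta)=\inf_{\widehat S}\ \sup\ \big|\widehat S/S_\tau-1\big| .$$
The supremum is over all $K$, all instances and all admissible $z\le\eta R$. The rule may depend on $\eta$.

The trivial rule $\widehat S=0$ has error $1$. Every resummation of $c_1,\dots,c_N$ is an order-$N$ rule.

**Remark 2.2 (Every finite law occurs).** Multiplying $X$ and $z$ by $\epsilon>0$ multiplies $R$, $U^\star$ and $\kappa_\tau$ by $\epsilon$. After this scaling, any nondegenerate centered finite law is an instance with $r_j=1+\epsilon x_j$. These are Brier risks of an actual predictor: outputting $(1-\theta_j)\mathbf e_j+\theta_j\mathbf e_{j'}$ on class $j$, with $j'\ne j$, has risk $2\theta_j^2$.

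Two laws can also be placed on one $\mathbf q_{\rm ref}$, by cutting $[0,1]$ at the jumps of both quantile functions. Our lower bounds therefore persist for rules that also know $\mathbf q_{\rm ref}$ and $\tau$.

## 3 Limits of the Expansion

### 3.1 Structure of the Inverse Series

Let $\mathbb D$ be the open unit disk. For $t\in[-1,1]$ define
$$k_t(\zeta)=\frac{\zeta}{1-2t\zeta+\zeta^2}.$$
The Koebe function $k=k_1$ maps $\mathbb D$ conformally onto $\Omega=\mathbb C\setminus(-\infty,-1/4]$.

**Theorem 3.1 (Mixture representation).** *For every instance, $R$ is finite, and each $z\in(0,R)$ is admissible with $S_\tau=S(z)$. For $0<R'\le R$, the function $s(\zeta)=S(R'\zeta)/(c_1R')$ has the following properties on $\mathbb D$.*

*(a) $s=\int k_t\,d\mu(t)$ for a probability measure $\mu$ on $[-1,1]$.*

*(b) $s'$ has no zeros, and $|s''(\zeta)/s'(\zeta)|\le324/(1-|\zeta|)$.*

**Proof sketch.** Since $\log G$ is multivalued, we cannot assume that $S$ is injective. However, its branches differ by imaginary constants, which forces $\operatorname{Re}S'>0$ wherever $S$ is real. Hence $\operatorname{Im}S$ vanishes only once on each vertical chord, giving (a). If $s$ took one value at two nearby points, that coincidence would continue analytically into a region where (a) makes $s$ injective. This gives (b). The full proof is in Appendix A.

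### 3.2 The Certified Radius

**Theorem 3.2 (Sharp radius bounds).** *Every instance satisfies*
$$R\le(3+2\sqrt2)\,U^\star,\qquad R\,|m_3|\le3m_2^2 .$$
*If $z=\eta R$ with $0<\eta<1$, then*
$$(1-\eta)^2\,\frac{m_2}{2z}\ \le\ \kappa_\tau\ \le\ (1+\eta)^2\,\frac{m_2}{2z}.$$
*Over all $K$ and all instances, each of these four constants is best possible.*

The second inequality is a divergence test that needs only three moments. The last shows that, inside the disk of convergence, fragility is less than four times its leading term $m_2/(2z)$. The proof is in Appendix C.

### 3.3 Minimax Error and Resummation

**Theorem 3.3 (Minimax error).** *Let $N\ge2$. For $0<\eta\le1$,*
$$\frac1{25}\,\Psi\le\mathcal E_N(\eta)\le3600\,\Psi,\qquad \Psi:=\frac{\eta^N}{1+N(1-\eta)} .$$
*For $\eta>1$, $\mathcal E_N(\eta)=1$. In that case, two instances with the same $m_2,\dots,m_{N+1}$ and a common admissible slack, at most $\eta R$ for both, can have an arbitrarily large ratio of fragilities.*

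**Proof sketch.** By Theorem 3.1(b), two instances with equal moments have nearly equal $\log s'$. Integrating gains the factor $1/N$. The lower bounds compare the Koebe function with a perturbation at order $N+1$, both realized as limits of instances. The full proof is in Appendix D.

We now compare two explicit rules. Write $\log(S'(z)/c_1)=\sum_{n\ge1}\gamma_nz^n$, so that $\gamma_1,\dots,\gamma_{N-1}$ are determined by $c_1,\dots,c_N$. Define
$$\widehat S^{\rm tr}_N=\sum_{n=1}^Nc_nz^n,\qquad \widehat S^{\log}_N=c_1\int_0^z\exp\Big(\sum_{n=1}^{N-1}\gamma_nx^n\Big)\,dx .$$
RSE uses the first. The second is always positive and requires no knowledge of $R$ or $\eta$.

**Proposition 3.4 (Two explicit rules).** *Let $N\ge2$ and $0<\eta<1$. Over all instances and all $0<z\le\eta R$,*
$$\sup\big|\widehat S^{\rm tr}_N/S_\tau-1\big|=(N+1+N\eta)\,\eta^N .$$
*If also $900\eta^N\le1-\eta$, then*
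$$\sup\big|\widehat S^{\log}_N/S_\tau-1\big|\le\frac{3600\,\eta^N}{N(1-\eta)^2}.$$

For the order $N=8$ used in [2], the worst-case truncation error exceeds $100\%$ at $z=0.72R$. The proof is in Appendix D.

## 4 Hard Instances

**Inverse Gaussian risks.** Let $Y$ be inverse Gaussian with mean $1$ and variance $2$, and put $X=1-Y$. Then
$$f(S)=\frac{1+2S-\sqrt{1+4S}}{2S}=k^{-1}(S),$$
so the series (1) is exactly the Koebe function. This law is not an instance, and its moment generating integral diverges for $\operatorname{Re}S<-1/4$. The next lemma supplies finite laws that reproduce its behavior on the whole slit plane, and also covers a perturbation.

**Lemma 4.1 (Realization).** *Let $N\ge2$, $0\le\beta\le1/(6N)$ and $\phi(\zeta)=\zeta+\beta\zeta^{N+1}$. There are centered finite laws $X^{(j)}$ such that:*

1. *Their moments through order $N+1$ equal those of $1-Y$.*
2. *$\liminf_jR^{(j)}\ge1-\beta$.*
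3. *$f^{(j)}\to\phi\circ k^{-1}$ on $(0,\infty)$. Each $z\in(0,1)$ is admissible for large $j$, and $S^{(j)}_\tau\to k(x)$, where $x\in(0,1)$ solves $\phi(x)=z$.*
4. *If $\beta=0$, then $S^{(j)}\to k$ locally uniformly on $\mathbb D$.*

**Few classes.** Lemma 4.1 does not control $K$. Some growth of $K$ is necessary, because $N+1$ moments distinguish laws with at most $(N+2)/2$ atoms. For fixed $\eta<1$, linear growth suffices.

**Proposition 4.2 (Lower bound inside the certified disk).** *For each $N\ge2$ there are two instances with a common reference distribution on $K\le18(N+3)$ classes, equal moments through order $N+1$, and a common certificate with $B_H\le\frac87c_1$. For every $\eta\in(0,1)$, at $z=\eta U$, every order-$N$ rule has relative error at least*
$$\frac{\eta^{N+1}}{33(N+3)}$$
*on one of them.*

On these instances, (2) guarantees a relative error of order $\eta^N$ for fixed $\eta$. Retaining a factor $1/n$ that is dropped in the proof of Theorem G.3 of [2] divides (2) by $N+1$. Proposition 4.2 shows that no rule improves the order in $N$ any further. Both constructions are proved in Appendix B.

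## 5 Conclusion, Limitations, and Future Work

The optimized radius certificate of RSE is within the sharp factor $3+2\sqrt2$ of the truth. At a fixed fraction $\eta<1$ of the true radius, the best error from $N+1$ moments has order $\eta^N/N$. Beyond that radius, moments give no uniform guarantee.

The lower bounds concern moment-based rules, and do not apply to root finding with the full risk vector. Apart from Proposition 4.2, our extremal examples come with no explicit bound on $K$. The constants in Theorems 3.1(b) and 3.3 are not optimized, and we claim no practical advantage for $\widehat S^{\log}_N$ at small $N$. The sharp constants for fixed $K$ remain open, as does the question of whether $S$ is always injective on $|z|<R$.

## Appendix A: Proof of Theorem 3.1

We use two classical theorems.

- **Robertson [10].** Let $s$ be analytic on $\mathbb D$ with $s(0)=0$, $s'(0)=1$, and $\operatorname{Im}s(\zeta)\operatorname{Im}\zeta>0$ for nonreal $\zeta$. Such a function is called *typically real*. Then $s=\int k_t\,d\mu(t)$ for a probability measure $\mu$ on $[-1,1]$.
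- **Bieberbach [11].** If $g$ is analytic and injective on $|\zeta-a|<r$, then $|g''(a)/g'(a)|\le4/r$.

### A.1 The series is typically real

**Step 1: the functional equation.** On the real line, $f'(S)=\int_0^1t\,(\log G)''(tS)\,dt>0$, and the range of $f$ is $(\min X,\max X)$. The identity theorem gives
$$G(S(z))=e^{zS(z)}\qquad(|z|<R).\tag{3}$$
The function $F(S,z)=(G(S)-e^{zS})/S$ is entire, with $F(0,z)=-z$ and $F(S(z),z)\equiv0$. So $S(z)=0$ only for $z=0$.

Differentiating (3) gives $(G'(S)-ze^{zS})S'=Se^{zS}$. Together with $S'(0)=c_1$, this shows that $S'$ has no zeros.

For real $z\in(-R,R)$ the value $S(z)$ is real, so (3) gives $f(S(z))=z$. This proves the first sentence of the theorem.

**Step 2: points where $S$ is real.** Suppose $z_0\ne0$ and $S_0=S(z_0)$ is real. Extend $f$ analytically from the real line to a neighborhood of $S_0$. By (3) and continuity, there is an integer $p$ such that, near $z_0$,
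$$z=f(S(z))+\frac{2\pi ip}{S(z)}.$$
Hence $1/S'(z_0)=f'(S_0)-2\pi ip/S_0^2$, which has positive real part. Thus $\operatorname{Re}S'(z_0)>0$. The same is true at $z_0=0$.

**Step 3: vertical chords.** Fix $x\in(-R,R)$ and let $h(y)=\operatorname{Im}S(x+iy)$. Then $h'(y)=\operatorname{Re}S'(x+iy)$ is positive at every zero of $h$. A $C^1$ function on an interval with this property has at most one zero. Since $h(0)=0$, the sign of $h(y)$ is that of $y$. Robertson's theorem now gives (a).

### A.2 Injectivity on a lens

For $\zeta\in\mathbb D$ write $u=(1+\zeta)/(1-\zeta)=\rho e^{i\psi}$ with $|\psi|<\pi/2$, and put $\xi=u^2$. Then
$$1-|\zeta|^2=\frac{4\rho\cos\psi}{|1+u|^2},\qquad\tan\psi=\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2},\qquad k_t(\zeta)=\frac{\xi-1}{2[(1-t)\xi+1+t]}.\tag{4}$$
The lens $L=\{2|\operatorname{Im}\zeta|<1-|\zeta|^2\}$ corresponds to $\operatorname{Re}\xi>0$. For distinct $\zeta_1,\zeta_2\in L$,
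$$\frac{s(\zeta_1)-s(\zeta_2)}{\xi_1-\xi_2}=\int\frac{d\mu(t)}{[(1-t)\xi_1+1+t]\,[(1-t)\xi_2+1+t]}.$$
The argument of the integrand stays in an interval of length $|\arg\xi_1|+|\arg\xi_2|<\pi$. So the integral is nonzero, and $s$ is injective on $L$. This is Goluzin's result [12].

### A.3 Uniform local injectivity

**Lemma A.1 (Separation).** *If $\zeta_1\ne\zeta_2$ and $s(\zeta_1)=s(\zeta_2)$, then $|\zeta_2-\zeta_1|>(1-|\zeta_1|^2)/40$.*

*Proof.* Both points are nonzero, since $s$ vanishes only at $0$. By conjugation, assume $\operatorname{Im}\zeta_1\ge0$. On $\mathbb D\setminus\{0\}$ define
$$T(\zeta)=\zeta+\frac{(\zeta_2-\zeta_1)\,s(\zeta_1)}{s(\zeta)},\qquad\delta(\zeta)=\frac{|T(\zeta)-\zeta|}{1-|\zeta|^2}>0 .$$
Suppose that $\delta(\zeta_1)\le1/40$.

**Step 1: $s\circ T=s$ near $\zeta_1$.** Since $s'(\zeta_2)\ne0$, there is an analytic $\widetilde T$ near $\zeta_1$ with $\widetilde T(\zeta_1)=\zeta_2$ and $s\circ\widetilde T=s$. By (3), $c_1R'^2(\widetilde T(\zeta)-\zeta)s(\zeta)$ takes values in $2\pi i\mathbb Z$. It is therefore constant, so $\widetilde T=T$.

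**Step 2: a path on which $\delta\le1/10$.** Write $u_1=\rho e^{i\psi_1}$ for the image of $\zeta_1$. If $\psi_1\le\pi/6$, take the constant path.

Otherwise keep $\rho$ fixed and decrease $\psi$ from $\psi_1$ to $\pi/6$. As a function of $\xi$, the map $s$ sends the upper half-plane into itself. The Schwarz–Pick lemma gives $|ds/d\xi|\le|s|/\operatorname{Im}\xi$. Hence
$$\Big|\frac{d\log|s|}{d\psi}\Big|\le\frac2{\sin2\psi}=\frac{d\log\tan\psi}{d\psi},$$
and $|s(\zeta_1)|/|s(\zeta)|\le\tan\psi_1/\tan\psi$ on the path. By (4),
$$\frac{\delta(\zeta)}{\delta(\zeta_1)}\le\frac{\sin\psi_1}{\sin\psi}\cdot\frac{|1+u|^2}{|1+u_1|^2}\le2\cdot\frac{(1+\rho)^2}{1+\rho^2}\le4 .$$

**Step 3: continuation.** On the path, $|T(\zeta)-\zeta|\le(1-|\zeta|)/5$, so $T(\zeta)\in\mathbb D$. The identity $s\circ T=s$ therefore continues to the endpoint $\zeta_*$, which lies in $L$. Put $d=1-|\zeta_*|^2$. Since $0\le\psi\le\pi/6$ there,
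$$2|\operatorname{Im}T(\zeta_*)|\le\frac d{\sqrt3}+\frac d5<\frac{4d}5\le1-|T(\zeta_*)|^2 .$$
So $\zeta_*$ and $T(\zeta_*)$ are distinct points of $L$ with the same image. This contradicts Section A.2. ∎

Fix $a\in\mathbb D$. Any two points of the disk $|\zeta-a|<(1-|a|)/81$ satisfy $|\zeta_1-\zeta_2|<2(1-|a|)/81$ and $1-|\zeta_1|^2>80(1-|a|)/81$. By Lemma A.1, $s$ is injective on this disk. Bieberbach's theorem gives (b). ∎

## Appendix B: Construction of the Hard Instances

### B.1 Proof of Lemma 4.1

Put $f_\beta=\phi\circ k^{-1}$ and $G_\beta(S)=e^{Sf_\beta(S)}$ on $\Omega$.

Let $\mathcal M$ be the set of locally uniform limits on $\Omega$ of moment generating functions (MGFs) of finite laws. It is closed under products, convex combinations and locally uniform limits. Hence $M\in\mathcal M$ implies $e^{c(M-1)}\in\mathcal M$ for $c\ge0$. By approximation with simple random variables, $\mathcal M$ contains the MGF of every law with all exponential moments finite.

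**Step 1: exponential laws.** Fix $t\ge1/4$. For $0<\delta\le1$ let
$$I_\delta(S)=\int_0^\infty e^{-(t+S)y-\delta y\log y}\,dy .$$
Then $I_\delta/I_\delta(0)\in\mathcal M$. On the ray $\arg y=\theta$, where $|\theta|<\pi/2$,
$$\operatorname{Re}(y\log y)=|y|\,(\cos\theta\,\log|y|-\theta\sin\theta).$$
This is bounded below and grows superlinearly, uniformly on closed subsectors. So the integral can be moved to that ray.

Dominated convergence then gives $I_\delta(S)\to1/(t+S)$ as $\delta\to0$, locally uniformly on the half-plane $\operatorname{Re}((t+S)e^{i\theta})>0$. These half-planes cover $\Omega$. Thus $t/(t+S)\in\mathcal M$.

**Step 2: $G_\beta\in\mathcal M$.** On $\mathbb D$ we have $|\operatorname{Im}\zeta^{N+1}|\le(N+1)|\operatorname{Im}\zeta|$, and $\beta(N+1)<1$. So $f_\beta$ maps the upper half-plane into itself. It is also bounded, real on $(-1/4,\infty)$, and zero at $0$.

Its Nevanlinna representation therefore has no linear term, and reads
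$$f_\beta(S)=\int_{[1/4,\infty)}\Big(\frac1t-\frac1{t+S}\Big)d\nu(t),$$
with $\nu\ge0$ and $\int t^{-2}d\nu<\infty$. Multiplying by $S$ gives
$$Sf_\beta(S)=\int\Big(\frac t{t+S}-1+\frac St\Big)d\nu(t).$$
The integrand is $O(t^{-2})$, locally uniformly on $\Omega$. So the integral is a locally uniform limit of finite sums with positive weights. The exponential of each such sum is in $\mathcal M$ by Step 1. Hence $G_\beta\in\mathcal M$.

**Step 3: exact moments.** Take finite laws $P_j$ whose MGFs tend to $G_\beta$. By the continuity theorem for MGFs, $G_\beta$ is near $0$ the MGF of a law $P$. The vectors $\mathbf m_j$ of the first $N+1$ moments of $P_j$ tend to the vector $\mathbf m$ of $P$. Since $G_\beta-G_0=O(S^{N+2})$, this is also the moment vector of $1-Y$.

The law $P$ has infinite support, because $f_\beta'(S)\to\infty$ as $S\downarrow-1/4$. It follows that $\mathbf m$ is interior to the convex hull of the curve $(x,\dots,x^{N+1})$, $x\in\mathbb R$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive $P$-integral. So $\mathbf m$ is interior to the hull of finitely many points of this curve, with abscissae in a finite set $A$.

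Put $\epsilon_j=\|\mathbf m_j-\mathbf m\|^{1/2}+1/j$. For large $j$, some law $Q_j$ on $A$ has moment vector $\mathbf m+(1-\epsilon_j)(\mathbf m-\mathbf m_j)/\epsilon_j$. Let $X^{(j)}$ have law $(1-\epsilon_j)P_j+\epsilon_jQ_j$. Its moment vector is exactly $\mathbf m$, and still $G^{(j)}\to G_\beta$ locally uniformly on $\Omega$. This proves item 1.

Item 3 follows because each $f^{(j)}$ is increasing and $f_\beta$ maps $(0,\infty)$ increasingly onto $(0,1+\beta)$.

**Step 4: the radius.** Fix $r'<1-\beta$ and choose $r<1$ with $r'+\beta<r$. For large $j$, the function $G^{(j)}\circ k$ has no zeros on $|\zeta|\le r$. There
$$\phi_j:=\frac{\log(G^{(j)}\circ k)}{k}\longrightarrow\phi$$
uniformly, by convergence on the boundary circle and the maximum principle.

For $|\zeta|=r$, $|z|\le r'$ and large $j$, we have $|\phi_j(\zeta)-z-\zeta|<r$. By Rouché's theorem, $\phi_j(\zeta)=z$ has one simple root $\omega_j(z)$ in $|\zeta|<r$, and it is analytic in $z$. Thus $S^{(j)}=k\circ\omega_j$ is analytic on $|z|<r'$, which proves item 2. If $\beta=0$, then $\omega_j(z)\to z$ uniformly, which proves item 4. ∎

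### B.2 Proof of Proposition 4.2

We use the following elementary fact. If $S_0\ge(1+d)S_1>0$ with $d>0$, then every real $\widehat S$ satisfies
$$\max_{a\in\{0,1\}}\big|\widehat S/S_a-1\big|\ge\frac{S_0-S_1}{S_0+S_1}\ge\frac d{2+d}.\tag{5}$$

**Step 1: two densities.** Let $n\in\{N+2,N+3\}$ be even and put $\sigma=2\sqrt n$. Let $\mathrm{He}_n$ be the monic Hermite polynomial for the standard normal law. Its zeros are symmetric and lie in $(-\sigma,\sigma)$, since its Jacobi matrix has zero diagonal and off-diagonal entries below $\sqrt n$. So $|\mathrm{He}_n|\le\sigma^n$ on $[-\sigma,\sigma]$, and $\mathrm{He}_n>0$ outside.

For $a\in\{0,1\}$, let $Q_a$ have the positive density $1+\frac a2\sigma^{-n}\mathrm{He}_n$ relative to the standard normal law. Both laws are symmetric. With $u=S/\sigma$, their MGFs are $e^{S^2/2}(1+\frac a2u^n)$.

**Step 2: quadrature.** Let $P_a$ be the Gauss quadrature of $Q_a$ with $9n$ nodes. It is symmetric and matches all moments of order below $18n$. Its even moments are at most those of $Q_a$, because the quadrature error is nonnegative for functions whose derivative of order $18n$ is nonnegative.

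The MGF of $Q_a$ at $2\sigma$ is at most $2^ne^{8n}$. Comparing Taylor series, the MGFs of $P_a$ and $Q_a$ differ by at most $(|u|/2)^{18n}2^ne^{8n}$ for $|u|\le1$. Also $|e^{-S^2/2}|\le e^{2n}$ there. So the MGF of $P_a$ is
$$e^{S^2/2}\big(1+\tfrac a2u^n+e_a(u)\big),\qquad|e_a(u)|\le(2e^{10}/4^9)^n|u|^n\le10^{-3}|u|^n,$$
with $e_a\le0$ for real $u$.

Put $\ell_a=\log(1+\frac a2u^n+e_a)$. Then $|\ell_a|\le|u|^n$ for $|u|\le1$. On $[0,1]$ we have $\ell_0\le0$ and $\ell_1\ge u^n/3$.

**Step 3: the certificate.** For $P_a$,
$$f(\sigma u)=\frac{\sigma u}2\Big(1+\frac{\ell_a(u)}{2nu^2}\Big).$$
So both laws have $c_1=2$ and the certificate $\varrho=\sigma$, $B_H=2/(1-\frac1{2n})\le\frac87c_1$. Their moments agree through order $n-1\ge N+1$. By Remark 2.2 they share a reference distribution on at most $18n$ classes.

**Step 4: the gap.** At $z=\eta U$, the roots $S_a=\sigma u_a$ have $u_a\in(0,1)$ and
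$$u_a\Big(1+\frac{\ell_a(u_a)}{2nu_a^2}\Big)=y:=\eta\Big(1-\frac1{2n}\Big).$$
Therefore $u_0\ge y\ge u_1(1+u_1^{n-2}/(6n))$, and $u_1\ge y/(1+\frac1{2n})\ge\eta(1-\frac1n)$. So (5) applies with $d=\eta^{n-2}/(6en)$. Finally,
$$\frac d{2+d}\ge\frac{\eta^{n-2}}{33n}\ge\frac{\eta^{N+1}}{33(N+3)}.\qquad∎$$

## Appendix C: Proof of Theorem 3.2

Apply Theorem 3.1 with $R'=R$.

**Step 1: moments and growth.** The second coefficient of $s$ is $c_2R/c_1=2\int t\,d\mu$. By (1), this gives $R|m_3|\le3m_2^2$. Moreover $k_{-1}(\eta)\le s(\eta)\le k_1(\eta)$ and $2z\kappa_\tau/m_2=\eta/s(\eta)$. This gives the bounds on $\kappa_\tau$.

**Step 2: a certificate.** For $|v|<1/2$, let $\zeta(v)=2v/(1+\sqrt{1-4v^2})\in\mathbb D$. Then
$$g(v):=s(\zeta(v))=v\int\frac{d\mu(t)}{1-2tv}.$$
The integral has real part greater than $1/2$. So $|g(v)|\ge|v|/2$, and $g$ has a single simple zero.

By Rouché's theorem, each $\omega$ with $|\omega|<1/4$ has exactly one preimage $v(\omega)$, and it depends analytically on $\omega$. Put $h(\omega)=\zeta(v(\omega))$. Then $s\circ h$ is the identity, and $h$ vanishes only at $0$. Hence
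$$H(c_1R\,\omega)=\frac{c_1\omega}{h(\omega)}$$
extends analytically to $|\omega|<1/4$.

Since $|1-2t\zeta+\zeta^2|\ge(1-|\zeta|)^2$, we have $|s(\zeta)|\le k(|\zeta|)$, and so $|h(\omega)|\ge k^{-1}(|\omega|)$. For each $\rho\in(0,1/4)$, the pair $\varrho=c_1R\rho$, $B_H=c_1\rho/k^{-1}(\rho)$ is thus a certificate, with $U=R\,k^{-1}(\rho)$. Letting $\rho\uparrow1/4$ gives $U^\star\ge(3-2\sqrt2)R$, which is the claim.

**Step 3: sharpness of the last three constants.** Take the laws of Lemma 4.1 with $\beta=0$. They have $c_1=1$ and $c_2=2$, so $R^{(j)}\le1$ by Step 1. With items 2 and 4,
$$R^{(j)}\to1,\qquad S^{(j)}\to k_1 .\tag{6}$$
The reflected laws $-X^{(j)}$ have the same radii, and their series $-S^{(j)}(-z)$ tend to $k_{-1}$. These two sequences give equality in the limit in all inequalities of Step 1.

**Step 4: sharpness of $3+2\sqrt2$.** By (6), it suffices to show that $\limsup U^\star\le3-2\sqrt2=k^{-1}(1/4)$ along $X^{(j)}$. Suppose instead that infinitely many $j$ have certificates $(\varrho_j,B_j)$ with $\varrho_j/B_j\ge b$, for a fixed $b>k^{-1}(1/4)$.

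Choose $\varrho>1/4$ with $k^{-1}(\varrho)<b$. We have $f^{(j)}(\varrho_j)=\varrho_j/H^{(j)}(\varrho_j)\ge b$, while $f^{(j)}(\varrho)\to k^{-1}(\varrho)$. So $\varrho_j>\varrho$ for large $j$.

Let $|z|\le1/10<b$. By Rouché's theorem, the equation $S=zH^{(j)}(S)$ has exactly one root in $|S|<\varrho_j$. For large $j$, (6) gives $|S^{(j)}(z)|<1/4$ for all such $z$, so this root is $S^{(j)}(z)$.

If $|H^{(j)}(S)|\ge10\varrho$ at a point with $|S|=\varrho$, that point would be a second root for $z=S/H^{(j)}(S)$. Hence $|H^{(j)}|\le10\varrho$ on $|S|\le\varrho$. By Montel's theorem, a subsequence converges to an analytic function on $|S|<\varrho$. On $(0,\varrho)$ the limit equals
$$\frac S{k^{-1}(S)}=\frac{1+2S+\sqrt{1+4S}}2 .$$
This function has a branch point at $-1/4$, a contradiction. ∎

## Appendix D: Proofs of the Error Bounds

For the upper bounds with $\eta<1$, apply Theorem 3.1 with $R'=z/\eta\le R$, so that $S_\tau=c_1R's(\eta)$. For $0<x<1$,
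$$0<\frac{k_t'(x)}{k_t(x)}=\frac{1-x^2}{x(1-2tx+x^2)}\le\frac{1+x}{x(1-x)}.$$
Integrating against $\mu$ and using that $s$ increases gives
$$0<s'(x)\le\frac{2s(\eta)}{x(1-\eta)}\qquad(0<x\le\eta).\tag{7}$$

### D.1 Upper bound in Theorem 3.3

If $1-1/N<\eta\le1$, then $\Psi\ge1/8$ and the trivial rule suffices. Assume now that $\eta\le1-1/N$.

Consider two instances in the class with the same $z$ and the same $m_2,\dots,m_{N+1}$. Their normalized series $s_0,s_1$ agree through order $N$. So $b=\log s_0'-\log s_1'$ vanishes to order at least $N$ at $0$.

By Theorem 3.1(b), $|b'|\le648N$ on the circle $|\zeta|=1-1/N$. The maximum principle applied to $b'/\zeta^{N-1}$ gives $|b'(x)|\le648eNx^{N-1}$ on $[0,\eta]$. Hence $|b(x)|\le648e\,x^N$, and
$$|s_0'-s_1'|=\tanh(|b|/2)\,(s_0'+s_1')\le324e\,x^N(s_0'+s_1').$$
Integrating and using (7) and $N(1-\eta)\ge1$,
$$\frac{|s_0(\eta)-s_1(\eta)|}{s_0(\eta)+s_1(\eta)}\le\frac{648e\,\eta^N}{N(1-\eta)}\le1296e\,\Psi\le3600\,\Psi .$$

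Let $S_-$ and $S_+$ be the infimum and supremum of $S_\tau$ over all instances in the class that are consistent with the data. Both are positive and finite by Theorem 3.2. The rule $\widehat S=2S_-S_+/(S_-+S_+)$ has error at most $(S_+-S_-)/(S_++S_-)\le3600\Psi$. ∎

### D.2 Lower bounds in Theorem 3.3

**Case $\eta\le1$.** Put $\beta=1/(6N)$ and $z=\eta(1-2\beta)$. Apply Lemma 4.1 with parameters $0$ and $\beta$. For large $j$, both laws have the same moments through order $N+1$, and $z$ is admissible with $z\le\eta R^{(j)}$.

Their reciprocal fragilities tend to $k(z)$ and $k(x)$, where $x+\beta x^{N+1}=z$. We have $x\ge z/(1+\beta)\ge\eta(1-\frac1{2N})$, so $x^N\ge\eta^N/2$. Also $1-z\le1-\eta+\frac1{3N}$. Therefore
$$\frac{k(z)}{k(x)}\ge\frac{z(1-x)}{x(1-z)}=1+\frac{\beta x^N}{1-z}\ge1+\frac\Psi{12}.$$
Since $\Psi\le1$, applying (5) and letting $j\to\infty$ gives $\mathcal E_N(\eta)\ge\Psi/25$.

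**Case $\eta>1$.** Choose $\beta\in(0,1/(6N)]$ with $\eta(1-\beta)>1$, and again use the parameters $0$ and $\beta$. For each fixed $z\in(0,1)$, both sequences eventually lie in the class.

As $z\uparrow1$ we have $k(z)\to\infty$. Meanwhile $x$ stays below the positive root of $x+\beta x^{N+1}=1$, which is less than $1$, so $k(x)$ stays bounded. The ratio of fragilities is thus unbounded, and (5) gives $\mathcal E_N(\eta)=1$. ∎

### D.3 Proof of Proposition 3.4

**Truncation.** Let $C_n(\cos\theta)=\sin((n+1)\theta)/\sin\theta$, so that $k_t(\eta)=\sum_{n\ge1}C_{n-1}(t)\eta^n$. The recurrence $C_{n+1}=2tC_n-C_{n-1}$ gives
$$\sum_{n>N}C_{n-1}(t)\,\eta^n=\eta^N\big(C_N(t)-\eta\,C_{N-1}(t)\big)\,k_t(\eta).$$
We have $|C_n|\le n+1$ and $k_t(\eta)>0$. Integrating against $\mu$ bounds the relative error by $(N+1+N\eta)\eta^N$.

Since $C_n(-1)=(-1)^n(n+1)$, equality holds for $k_{-1}$. It is approached by the reflected laws following (6), at $z=\eta R^{(j)}$.

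**Logarithmic resummation.** Write $\log s'=\sum_{n\ge1}g_n\zeta^n$. For $n\ge2$, Cauchy's estimate for $s''/s'$ on $|\zeta|=1-1/n$ gives $|g_n|\le324e<900$. On $[0,\eta]$, the tail $\epsilon(x)=\sum_{n\ge N}g_nx^n$ therefore satisfies
$$|\epsilon(x)|\le\frac{900x^N}{1-\eta}\le1 .$$
In normalized form, the rule equals $\int_0^\eta s'e^{-\epsilon}\,dx$. Using $|e^{-\epsilon}-1|\le2|\epsilon|$ and (7), its relative error is at most
$$\int_0^\eta\frac2{x(1-\eta)}\cdot\frac{1800\,x^N}{1-\eta}\,dx=\frac{3600\,\eta^N}{N(1-\eta)^2}.\qquad∎$$
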